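\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\inr}{\mathsf{INR}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact Sum Capacity of Interfering Gaussian Multiple Access Channels with Large Generic Cross Gains at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two symmetric Gaussian 2-user multiple access channels that interfere with each other. We prove a closed-form upper bound on the sum capacity, valid when each interferer arrives at least 30~dB above the desired signals plus noise. Lattice interference alignment meets this bound exactly under two explicit conditions. With equal powers, this determines the sum capacity for almost all fixed cross gains of magnitude at least 45, at every sufficiently high SNR. For a fixed generic ratio of the cross gains and high SNR, the interference-free sum capacity is attained once the cross power gains exceed $\mathsf{SNR}^{1/2+\epsilon}$, and the exponent $1/2$ is optimal. Finally, for strong cross links, we find exactly when the outer bound of Chaaban, Sezgin, Bandemer and Paulraj is the capacity region.
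\end{abstract}

\begin{IEEEkeywords}
Interfering MAC, sum capacity, strong interference, lattice codes, interference alignment.
\end{IEEEkeywords}

\section{Introduction}
The capacity region of the 2-user Gaussian interference channel is known whenever both cross links are strong, because each receiver can then decode the interfering message \cite{Carleial,Sato}. This reasoning breaks down in a cellular uplink. A base station hears a different combination of the neighboring users than their own base station does, and it may be able to remove that combination without decoding its parts.

The simplest such model is the interfering multiple access channel (IMAC), with two cells of two users each. Chaaban, Sezgin, Bandemer and Paulraj \cite{CSBP} found its capacity region or sum capacity in regimes where decoding both interferers is optimal. Related networks are treated in \cite{PIMAC,MAZIC}. Each exact result of \cite{CSBP} requires a cross power gain of at least $1+P_1+P_2$, where $P_1,P_2$ are the transmit powers. None of them therefore applies to a fixed channel at high SNR.

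At high SNR, aligning the interferers pays off. Real interference alignment \cite{Motahari,Niesen} and compute-and-forward \cite{NazerGastpar,OEN} give degrees-of-freedom and constant-gap results, which are sensitive to the arithmetic of the gains \cite{EtkinOrdentlich}. Closest to our work, Fritschek and Wunder \cite{FW} approximate the sum capacity of a symmetric Gaussian IMAC within a constant gap, outside an outage set of gains. Lattices give an exact result for the symmetric $K$-user interference channel when interference is so strong that it causes no loss \cite{Sridharan}.

We determine the sum capacity of the IMAC exactly in a regime where interference does cause a loss and alignment is needed. Let $q_i=h_i^2P_i$ be the received interference powers. If $q_1,q_2\ge1000(1+P_1+P_2)$, we show that
\begin{equation}\label{eq:intro}
C_\Sigma\le\frac23\log\frac{1+P_1+P_2+q_1+q_2}{2\big(\sqrt{(1+q_1)(1+q_2)}-\sqrt{q_1q_2}\big)}
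\end{equation}
(Theorem~\ref{thm:ub}), with equality under two explicit conditions (Theorem~\ref{thm:exact}). For $P_1=P_2=P$ and almost all fixed gains with $|h_1|,|h_2|\ge45$, equality holds for every sufficiently large $P$. The coding scheme combines known ideas. The main contribution is the converse, which holds for all codes and is met by lattice codes.

Two further results sharpen the thresholds of \cite{CSBP}. For fixed $P_1/P_2$, a fixed generic ratio $h_1/h_2$ and high SNR, the cross power gain needed for the interference-free sum capacity is $(P_1+P_2)^{1/2+o(1)}$ rather than $1+P_1+P_2$ (Theorem~\ref{thm:free} and Corollary~\ref{cor:generic}). For $h_1^2,h_2^2\ge1$, we replace the sufficient condition of the capacity region theorem \cite[Thm.~1]{CSBP} by a necessary and sufficient one (Theorem~\ref{thm:region}).

\section{System Model}
We use the real symmetric IMAC of \cite{CSBP},
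\begin{align*}
Y_1&=X_1+X_2+h_1X_3+h_2X_4+Z_1,\\
Y_2&=h_1X_1+h_2X_2+X_3+X_4+Z_2,
\end{align*}
with $h_1h_2\ne0$ and i.i.d.\ standard Gaussian noise. The four messages are independent and uniform. Receiver 1 wants messages 1 and 2, and receiver 2 wants messages 3 and 4. The average power constraints are $P_1=P_3>0$ and $P_2=P_4>0$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability, and $C_\Sigma$ is the largest sum rate in $\mathcal C$.

Logarithms are natural, and $\C(x)=\frac12\log(1+x)$. For $i=1,2$ we put
\begin{gather*}
S=P_1+P_2,\qquad N=1+S,\qquad q_i=q_{i+2}=h_i^2P_i,\qquad \inr=q_1+q_2,\\
a_i=1+q_i,\qquad \alpha_i=\sqrt{q_i/a_i},\qquad
\Gamma=2\sqrt{a_1a_2}\,(1-\alpha_1\alpha_2),\qquad
\Theta=\Big(\frac{N+\inr}{\Gamma}\Big)^{1/3}.
\end{gather*}
The right side of \eqref{eq:intro} is $2\log\Theta$.

In the converse proofs, $X_i,Y_j,Z_j$ denote blocks of length $n$, and all entropies, mutual informations and mean square errors are divided by $n$. The $X_i$ are independent and finitely supported. We may assume that $\E X_i=0$ and $\E\|X_i\|^2=nP_i$. Indeed, one can subtract the mean and append one symbol that carries the unused energy with an independent random sign. This affects Fano's inequality only by $o(1)$. We write $G_t$ for an $\mathcal N(0,t\mathbf I_n)$ vector independent of all variables introduced before it.

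\section{Main Results}
We first collect three tools. The first measures how far a code is from Gaussian signaling.

\begin{definition}
An \emph{observation} is a tuple of linear combinations, with scalar coefficients, of the $X_i$ and of white Gaussian vectors, whose noise part has nonsingular covariance. The \emph{Gaussian model} replaces each $X_i$ by an $\mathcal N(0,P_i\mathbf I_n)$ vector, and its quantities carry the subscript $*$. If $(U,O)$ is an observation, the \emph{deficit} of $U$ given $O$ is $D(U|O)=h_*(U|O)-h(U|O)$. We write $D(U)$ if $O$ is empty. Variables are \emph{uncorrelated} if they are independent in the Gaussian model.
\end{definition}

\begin{lemma}\label{lem:D}
Deficits have the following properties.
\begin{itemize}
\item[(a)] They are nonnegative and obey the chain rule. The deficit $D(U|O)$ is unchanged by adding a linear function of $O$ to $U$. It does not increase if $U$ is replaced by a linear function of $U$ plus independent Gaussian noise.
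\item[(b)] If $U$ is uncorrelated with $O$, and $O'$ is a linear function of $O$, then $D(U|O')\le D(U|O)$.
\item[(c)] Let $U_1,\dots,U_k\in\mathbb R^n$ be conditionally independent given $O$ in both models, with conditional variances $v_j$ in the Gaussian model. Then $D(\sum_jU_j|O)\le\sum_jv_jD(U_j|O)/\sum_jv_j$.
\end{itemize}
\end{lemma}
\begin{proof}
The Gaussian log-density of an observation is an affine function of the inner products of its components. These have the same expectations in both models. Hence $nD(U|O)$ is the conditional relative entropy between the two models, which gives (a). In (b), both Gaussian entropies equal $h_*(U)$, while $h(U|O')\ge h(U|O)$. Part (c) is the entropy power inequality in the form $h(\sum_j\sqrt{\lambda_j}\,U_j')\ge\sum_j\lambda_jh(U_j')$ \cite{DCT}, applied given $O$ with $U_j'=U_j/\sqrt{v_j}$ and $\lambda_j=v_j/\sum_lv_l$.
\end{proof}

The second tool is a variant of Costa's concavity of entropy power \cite{Costa,PP}, along a path on which one SNR rises while another falls.

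\begin{lemma}\label{lem:tangent}
Let $T,T'\in\mathbb R^n$ be finitely supported and arbitrarily dependent, and let $W=T+G_1$. Then $K=1+\mmse(T'|W)-\mmse(T|W)$ is positive, and
\[
I(T';T'+G_1)\le I(T;W)+\tfrac12\log K.
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$, observe $(\sqrt{1-t}\,T,\sqrt t\,T')$ in standard Gaussian noise. Let $f(t)$ be the mutual information, let $\Phi$ be the $2n\times2n$ posterior covariance of $(T,T')$, and let $H=\operatorname{diag}(-\mathbf I_n,\mathbf I_n)$. For parallel Gaussian channels, the first and second derivatives of the unnormalized mutual information with respect to the SNRs are $\frac12\E\Phi_{jj}$ and $-\frac12\E\Phi_{jk}^2$ \cite{GSV,PP}. Thus
\[
f'=\frac1{2n}\E\tr(\Phi H),\qquad f''=-\frac1{2n}\E\tr\big((\Phi H)^2\big).
\]
The symmetric matrix $\Phi^{1/2}H\Phi^{1/2}$ has at most $n$ eigenvalues of each sign. Applying Cauchy--Schwarz to those with the sign of the trace gives $(\tr\Phi H)^2\le n\tr((\Phi H)^2)$. Therefore $f''\le-2(f')^2$, so $e^{2f}$ is concave, and $e^{2f(1)}\le e^{2f(0)}(1+2f'(0))=e^{2f(0)}K$.
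\end{proof}

The third tool is a coding scheme in which each receiver decodes its two codewords and one sum of the interfering codewords. It is a form of compute-and-forward \cite{NazerGastpar}. It uses the transmitter scaling of \cite{ZhuGastpar} and, as in \cite{Lim,Pastore}, simultaneous decoding with errors classified by rank.

Choose $b_1,b_2,\sigma^2>0$ and $\tau_1,\tau_2\ge0$. Put $\beta_i=\sqrt{q_i/b_i}$ and
\begin{gather*}
\nu=1+\frac{(\beta_1-\beta_2)^2b_1b_2}{b_1+b_2},\qquad
\mathbf g=\Big(\frac{\beta_1}{h_1},\ \frac{\beta_2}{h_2},\ \frac{\beta_1b_1+\beta_2b_2}{b_1+b_2}\Big)^{\!\top},\\
J=\operatorname{diag}\Big(\frac1{b_1},\frac1{b_2},\frac1{b_1+b_2}\Big)+\frac{\mathbf g\mathbf g^\top}{\nu}.
\end{gather*}
Let $\mathcal F$ consist of the matrices $[\mathbf m]$, $[\mathbf e_1,\mathbf e_2]$, $[\mathbf e_3]$, $[\mathbf m,\mathbf e_3]$ and $\mathbf I_3$. Here $\mathbf e_j$ are the unit vectors of $\mathbb R^3$, and $\mathbf m=(m_1,m_2,0)^\top$ runs over coprime integer pairs. For $F\in\mathcal F$ with $k$ columns, let $\tau(F)$ be the sum of $\tau_i$ over those $i\in\{1,2\}$ for which row $i$ of $F$ is nonzero, and let
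\[
\psi(F)=\sigma^{2k}e^{2\tau(F)}\det(F^\top JF).
\]

\begin{lemma}\label{lem:lattice}
Let $R_i=R_{i+2}=\frac12\log(b_i/\sigma^2)-\tau_i>0$ for $i=1,2$. If $\psi(F)\ge1$ for all $F\in\mathcal F$, then $(R_1,\dots,R_4)\in\mathcal C$.
\end{lemma}
\begin{proof}
Fix a small $\eta>0$. Draw lattices $\Lambda,\Lambda'\subset\mathbb R^n$ independently from the invariant probability measure on lattices of covolume $\mathcal V=(2\pi e\sigma^2(1+\eta)^2)^{n/2}$. For $k<n$, the expected number of linearly independent $k$-tuples of lattice vectors in a Borel set $\mathcal A\subset\mathbb R^{k\times n}$ is $\operatorname{vol}(\mathcal A)/\mathcal V^k$ \cite{Siegel,Rogers}.

User $i\in\{1,2\}$ intersects an independent uniform translate of $\Lambda$ with the ball of radius $\sqrt{nb_i}$, and keeps each point independently with probability $e^{-n\tau_i}$. It sends a codeword $x_i$ as $X_i=\beta_ix_i/h_i$, which meets the power constraint. Users 3 and 4 do the same with $\Lambda'$. The size of codebook $i$ has mean $\mu_i=e^{n(R_i-\log(1+\eta))+o(n)}$. By the formula above with $k=1$, its variance is also $\mu_i$. So all sizes exceed $\mu_i/2$ with probability tending to one.

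Averaging over the translates shows that the error probability, summed over all codeword quadruples, has mean $\mu_1\mu_2\mu_3\mu_4\,p_n$. Here $p_n$ is the error probability when the transmitted $x_i$ are independent, uniform on their balls and independent of the lattices, the translates pass through them, and the other points are kept at random as before. It suffices to show $p_n\to0$. By symmetry we consider receiver 1.

Let $x$ be the $3\times n$ matrix with rows $x_1,x_2,x_3+x_4$. Then $Y_1$ is $\mathbf g^\top x$ plus a term that is asymptotically orthogonal to these rows and has power $\nu$. By the law of large numbers, the linear estimate $\hat x=J^{-1}\mathbf gY_1/\nu$ satisfies $(x-\hat x)(x-\hat x)^\top/n\to J^{-1}$ in probability. The receiver looks for a unique $x'$ with
\begin{equation}\label{eq:dec}
(x'-\hat x)(x'-\hat x)^\top\preceq n(1+\eta)J^{-1}
\end{equation}
whose first two rows are codewords and whose third row lies in the appropriate translate of $\Lambda'$. The true $x$ qualifies with probability tending to one.

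Classify a wrong candidate by the rank of the first two rows of $x'-x$, and by whether the third row vanishes. This gives $x'=x+F\omega$ for some $F\in\mathcal F$, where the rows of $\omega\in\mathbb R^{k\times n}$ are lattice vectors and those from the same lattice are linearly independent. Put $J_F=F^\top JF$. Multiply \eqref{eq:dec} by $J_F^{-1/2}F^\top J$ on the left and by its transpose on the right, and take traces. This confines $J_F^{1/2}\omega$ to a ball of squared radius $kn(1+\eta)$ in $\mathbb R^{kn}$, whose center does not depend on the lattices. So $\omega$ lies in a set of volume at most $(2\pi e(1+\eta))^{kn/2}(\det J_F)^{-n/2}$. The candidate's points are kept with probability $e^{-n\tau(F)}$. Hence the expected number of wrong candidates is at most
\[
\sum_{F\in\mathcal F}\big((1+\eta)\psi(F)\big)^{-n/2}.
\]
In the two infinite families, $\det J_F$ is a positive definite quadratic form in $(m_1,m_2)$. The sum is thus finite for $n=3$, and it tends to zero by dominated convergence. Now let $\eta\to0$.
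\end{proof}

\subsection{Sum capacity upper bound with dominant interference}

\begin{definition}
The IMAC has \emph{dominant interference} if $q_1,q_2\ge1000\,N$.
\end{definition}

This does not force the gains to grow with the powers. For $P_1=P_2\ge40$ it holds whenever $|h_1|,|h_2|\ge45$. We have not optimized the constant.

\begin{theorem}\label{thm:ub}
With dominant interference, $C_\Sigma\le2\log\Theta$.
\end{theorem}

The proof first derives the bound up to error terms that vanish in the Gaussian model. It then shows that the error terms of the two receivers, taken together, have the favorable sign.

\begin{proof}
Write $a=a_1$, $b=a_2$ and $M=\min\{a,b\}\ge1000N$. At receiver 1, put
\[
A=\frac{h_1X_3}{\alpha_1},\quad B=\frac{h_2X_4}{\alpha_2},\quad V=X_1+X_2,\quad T=\alpha_1A+\alpha_2B,\quad W=T+Z_1 .
\]
Thus $A$ and $B$ have powers $a$ and $b$, and $Y_1=V+W$. Define
\begin{align*}
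O_B&=A+(1+2/a)B+G_2,&\Omega_B&=I(B;O_B)-I_*(B;O_B),\\
O_A&=(1+2/b)A+B+G_2,&\Omega_A&=I(A;O_A)-I_*(A;O_A).
\end{align*}

\emph{Step 1: the bound up to error terms.} We show that
\begin{equation}\label{eq:step1}
2(R_1+R_2)+R_3+R_4\le3\log\Theta-\big(\Omega_A+\Omega_B+2D(Y_1)\big)+o(1).
\end{equation}
By Fano's inequality,
\begin{equation}\label{eq:fano}
R_1+R_2\le h(Y_1)-h(W)+o(1)=\C(S+\inr)-D(Y_1)-I(T;W)+o(1).
\end{equation}
Since $h_1^2/\alpha_1^2\ge2$, we also have $R_3\le I(A;A+G_2)+o(1)=I(A;O_B|B)+o(1)$. Apply Lemma~\ref{lem:tangent} with $T'=(A+(1+2/a)B)/\sqrt2$, and call the resulting constant $K_B$. This gives
\begin{equation}\label{eq:R3}
R_3+I(B;O_B)\le I(T;W)+\tfrac12\log K_B+o(1).
\end{equation}
In the same way,
\begin{equation}\label{eq:R4}
R_4+I(A;O_A)\le I(T;W)+\tfrac12\log K_A+o(1).
\end{equation}

To bound $K_AK_B$, let $L=A+B$ and $\Xi=B-A$. Then $T=cL+d\,\Xi$ with $c=(\alpha_1+\alpha_2)/2$ and $d=(\alpha_2-\alpha_1)/2$. The signal parts of $O_B$ and $O_A$ are $(1+1/a)L+\Xi/a$ and $(1+1/b)L-\Xi/b$. Put
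\[
z=\frac1{4a}+\frac1{4b},\qquad e_B=z+\frac1{2a^2},\qquad e_A=z+\frac1{2b^2},\qquad v=\frac2{1-\alpha_1\alpha_2}.
\]
From $\alpha_1^2=1-1/a$ and $\alpha_2^2=1-1/b$ we get $2cd=\frac1{2a}-\frac1{2b}$, $1/v=z+d^2$ and $|d|\le1/(3M)$. Let $\Sigma_{LL},\Sigma_{L\Xi},\Sigma_{\Xi\Xi}$ be the expected inner products, divided by $n$, of the errors $L-\E[L|W]$ and $\Xi-\E[\Xi|W]$. Expanding,
\begin{align*}
K_B&=1+(e_B-1/v)\Sigma_{\Xi\Xi}+2e_B\Sigma_{L\Xi}-\big(c^2-\tfrac12(1+1/a)^2\big)\Sigma_{LL},\\
K_A&=1+(e_A-1/v)\Sigma_{\Xi\Xi}-2e_A\Sigma_{L\Xi}-\big(c^2-\tfrac12(1+1/b)^2\big)\Sigma_{LL}.
\end{align*}
Both brackets multiplying $\Sigma_{LL}$ are positive. Hence
\[
\frac{K_A}{e_A}+\frac{K_B}{e_B}\le\frac1{e_A}+\frac1{e_B}+\Big(\frac{e_A-1/v}{e_A}+\frac{e_B-1/v}{e_B}\Big)\Sigma_{\Xi\Xi}.
\]
As $z\le e_A,e_B\le2z$, the last bracket is at least $1/(4zM^2)-2d^2/z\ge0$. In the Gaussian model, the inverse covariance of $(A,B)$ given $W$ has diagonal entries $1$ and off-diagonal entries $\alpha_1\alpha_2$. So the best linear estimate of $\Xi$ from $W$ has error $v$, and $\Sigma_{\Xi\Xi}\le v$. The right side above is therefore at most $2v$, and the arithmetic--geometric mean inequality gives $K_AK_B\le v^2e_Ae_B$.

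Finally, $I_*(B;O_B)=\C(b(a+2)/a^2)=\frac12\log(4be_B)$, and likewise $I_*(A;O_A)=\frac12\log(4ae_A)$. Thus
\[
I_*(A;O_A)+I_*(B;O_B)-\tfrac12\log(K_AK_B)\ge\log\big(4\sqrt{ab}/v\big)=\log\Gamma .
\]
Adding \eqref{eq:R3}, \eqref{eq:R4} and twice \eqref{eq:fano} proves \eqref{eq:step1}.

\emph{Step 2: deficits controlled by $\Omega_B$.} Put $s=2+40N$, $\delta_3=D(A+G_s)$ and $\delta_4=D(B+G_s)$. Define $\delta_1,\delta_2$ in the same way from $X_1,X_2$. Write $O=O_B$, and for $t>2$ let
\[
O_t=O+\frac{t-2}{a}B+G_{t-2}.
\]
In the Gaussian model, $O$ and $O_t-O$ are conditionally independent observations of $B$. In each, the coefficient of $B$ is $1/a$ times the variance of the remaining terms, so their sum $O_t$ is sufficient for $B$. Hence the general inequality $I(B;O)\ge I(B;O_t)-I(B;O_t|O)$ is an equality in the Gaussian model. Subtracting that equality gives
\begin{equation}\label{eq:key}
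D(A+G_t)+D(O_t|O)\le\Omega_B+D(O_t).
\end{equation}

First take $t=2+a^2/M$, so that $D(O_t|O)$ equals $\Delta:=D(B+G_M|O)$. In law, $O_t=A+(1+t/a)B+G_t$. Since $1+t/a\le3a/M$ and $s\le0.042M$, we have $s(1+(1+t/a)^2)\le t$. So $O_t$ can be generated from the independent vectors $A+G_s$ and $B+G_s$ by a linear map and further noise. Then $D(O_t)\le\delta_3+\delta_4$, and \eqref{eq:key} gives
\begin{equation}\label{eq:Delta}
\Delta\le\Omega_B+\delta_3+\delta_4 .
\end{equation}
Taking $t=s$ in \eqref{eq:key} instead gives
\begin{equation}\label{eq:d3}
\delta_3\le\Omega_B+D(O_s).
\end{equation}

\emph{Step 3: comparing $O_s$ with $Y_1$.} Let $w=4N-S$. We claim that
\begin{equation}\label{eq:Os}
D(O_s)\le D(Y_1)+D(V+G_w)+\Delta/5 .
\end{equation}
Choose $g$ so that $\tilde B=B-gO$ is uncorrelated with $O$. Then $0<g<1$, and the power $v_0$ of $\tilde B$ is at most $\min\{b,(a+2)/(1+2/a)^2\}\le M$. Splitting $B+G_{u/k^2}$ into $B+G_M$ and independent noise, Lemma~\ref{lem:D}(c) gives
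\begin{equation}\label{eq:contr}
D(kB+G_u|O)\le\frac{v_0+M}{v_0+u/k^2}\,\Delta\le\frac{2Mk^2}{u}\,\Delta\qquad\text{if }u\ge Mk^2>0 .
\end{equation}
Put $\varepsilon=1+2/a-\alpha_2/\alpha_1$, so that $0<\varepsilon\le3/M$. Let
\[
O'=(1-\varepsilon g)O,\qquad U=(V+G_w)/\alpha_1-\varepsilon\tilde B+G_{1/2}.
\]
Then $O'+U$ is $(T+V+G_w)/\alpha_1$ plus independent Gaussian noise. Since $w\ge1$, we get $D(O'+U)\le D(Y_1)$. The vector $U$ is uncorrelated with $O$ and has power
\[
p=4N/\alpha_1^2+\varepsilon^2v_0+\tfrac12\le4.52N .
\]
Let $G=G_p$. Then $G-U$ is uncorrelated with $(O,G+U)$, and $O'+2G=(O'+U+G)+(G-U)$. By Lemma~\ref{lem:D}(a) and (b),
\begin{align}
D(O'+2G)&\le D(O'+U+G)+D(G-U\,|\,O'+U+G)\notag\\
&\le D(Y_1)+D(G-U\,|\,O,G+U)\notag\\
&\le D(Y_1)+D(U|O)\notag\\
&\le D(Y_1)+D(V+G_w)+0.036\,\Delta.\label{eq:rot}
\end{align}
The third line uses $D(G-U,G+U|O)=D(U|O)$. The last uses the independence of $V$ from $(B,O)$, and \eqref{eq:contr} with $k=-\varepsilon$ and $u=1/2$.

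Next put $\kappa=40N/a\le0.04$, so that $O_s=(1+\kappa g)O+\kappa\tilde B+G_{40N}$. The ratio $\gamma=(1+\kappa g)/(1-\varepsilon g)$ is at most $1.044$, so $u:=40N-4\gamma^2p\ge20N$. In law,
\[
O_s=\gamma(O'+2G)+(\kappa\tilde B+G_u),
\]
and the second summand is uncorrelated with $(O,G)$. Lemma~\ref{lem:D}(a), (b) and \eqref{eq:contr} give
\[
D(O_s)\le D(O'+2G)+D(\kappa B+G_u|O)\le D(O'+2G)+\frac{160N}{M}\Delta .
\]
Since $160N/M+0.036\le1/5$, this and \eqref{eq:rot} prove \eqref{eq:Os}.

\emph{Step 4: combining the receivers.} For $i=1,2$, rescaling shows that $\delta_i=D(X_i+G_{t_i})$ with $t_i=sP_i/a_i\le0.042P_i$. As $t_1+t_2<w$, Lemma~\ref{lem:D}(c) gives
\[
D(V+G_w)\le\sum_{i=1}^2\frac{P_i+t_i}{4N}\,\delta_i\le\frac3{10}(\delta_1+\delta_2).
\]
Insert this, \eqref{eq:Os} and \eqref{eq:Delta} into \eqref{eq:d3}. Using $D(Y_1)\ge0$, we obtain
\[
\frac65\big(\Omega_B+D(Y_1)\big)\ge\delta_3-\frac15(\delta_3+\delta_4)-\frac3{10}(\delta_1+\delta_2).
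\]
The same holds for $\Omega_A$ with $\delta_3$ and $\delta_4$ exchanged. Adding the two inequalities,
\[
\Omega_A+\Omega_B+2D(Y_1)\ge\tfrac12(\delta_3+\delta_4-\delta_1-\delta_2).
\]
At receiver 2, the corresponding lower bound has the opposite sign. Adding \eqref{eq:step1} to its counterpart for receiver 2 therefore gives $3(R_1+R_2+R_3+R_4)\le6\log\Theta+o(1)$.
\end{proof}

\subsection{Sum capacity with alignable interference}

\begin{definition}
Let $\nu=\Gamma\sqrt{a_1a_2}/(a_1+a_2)$. The IMAC has \emph{alignable interference} if
\begin{gather}
\Theta^2\le1+S/\nu,\label{eq:A1}\\
\frac{m_1^2}{a_1}+\frac{m_2^2}{a_2}+\frac1\nu\Big(\frac{\alpha_1m_1}{h_1}+\frac{\alpha_2m_2}{h_2}\Big)^2\ge\frac{\Theta}{\sqrt{a_1a_2}}\qquad\text{for all }(m_1,m_2)\in\mathbb Z^2\setminus\{0\}.\label{eq:A2}
\end{gather}
\end{definition}

Condition \eqref{eq:A1} says that a cell with noise power $\nu$ can carry the rate $\log\Theta$. Condition \eqref{eq:A2} keeps $h_1/h_2$ away from simple fractions, so that the two desired signals do not align as well. Only finitely many pairs need to be checked.

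\begin{theorem}\label{thm:exact}
If the interference is dominant and alignable, then
\[
C_\Sigma=2\log\Theta=\frac23\log\frac{1+P_1+P_2+q_1+q_2}{2\big(\sqrt{(1+q_1)(1+q_2)}-\sqrt{q_1q_2}\big)} .
\]
\end{theorem}
\begin{proof}
The converse is Theorem~\ref{thm:ub}. For achievability, apply Lemma~\ref{lem:lattice} with $b_i=a_i$, $\tau_i=0$ and $\sigma^2=\sqrt{a_1a_2}/\Theta$. Then $\beta_i=\alpha_i$ and $R_1+R_2=\log\Theta$. The two definitions of $\nu$ agree, because
\[
a_1+a_2+(\alpha_1-\alpha_2)^2a_1a_2=2a_1a_2(1-\alpha_1\alpha_2).
\]
With $M=\min\{a_1,a_2\}$ we have $1\le\nu\le1+1/M$. It follows that $J_{33}\ge1/2$ and $\Theta^3\ge\sqrt{a_1a_2}/2$, and \eqref{eq:A1} gives $\Theta^2\le N$. Hence $\sigma^2\le2\Theta^2<M$, and the rates are positive. The five types of matrices satisfy the condition of the lemma as follows.
\begin{itemize}
\item We have $\det J=(N+\inr)/(\nu a_1a_2(a_1+a_2))=\sigma^{-6}$, so $\psi(\mathbf I_3)=1$.
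\item By \eqref{eq:A1}, $\psi([\mathbf e_1,\mathbf e_2])=(1+S/\nu)/\Theta^2\ge1$.
\item The inequality $\psi([\mathbf m])\ge1$ is \eqref{eq:A2}.
\item We have $\psi([\mathbf e_3])=\sigma^2J_{33}\ge M/(2\Theta)\ge1$.
\item For $F=[\mathbf m,\mathbf e_3]$, the determinant is $J_{33}\min_t(\mathbf m+t\mathbf e_3)^\top J(\mathbf m+t\mathbf e_3)\ge J_{33}/\max\{a_1,a_2\}$. So $\psi(F)\ge M/(2\Theta^2)\ge1$.\qedhere
\end{itemize}
\end{proof}

For fixed gains and fixed $P_1/P_2$, the formula grows like $\frac23\log S$. Decoding both interferers limits the sum rate to $\C(S+\inr)$, which grows like $\frac12\log S$. Some arithmetic condition is unavoidable. If $h_1=h_2\ge1$, then $R_3+R_4\le I(T;W)+o(1)$, and \eqref{eq:fano} gives $C_\Sigma\le\C(S+\inr)$.

\subsection{Interference-free sum capacity}
For larger gains, the same scheme removes the interference at no cost in sum rate.

\begin{theorem}\label{thm:free}
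Suppose that $\prod_{i=1}^2\min\{1+P_i,\,q_i/N\}\ge N$ and
\begin{equation}\label{eq:B2}
\frac{m_1^2}{q_1}+\frac{m_2^2}{q_2}+\Big(\frac{m_1}{h_1}+\frac{m_2}{h_2}\Big)^2\ge\frac{N^2}{q_1q_2}\qquad\text{for all nonzero integers }m_1,m_2 .
\end{equation}
Then $C_\Sigma=\log(1+P_1+P_2)$.
\end{theorem}
\begin{proof}
Each cell carries at most $\C(S)$, which gives the converse. By the first hypothesis we can choose $R_1+R_2=\C(S)$ with $e^{2R_i}\le\min\{1+P_i,q_i/N\}$. Both rates are positive, since $\C(P_i)<\C(S)$. Apply Lemma~\ref{lem:lattice} with $b_i=q_i$, $\sigma^2=N$ and $\tau_i=\frac12\log(q_i/N)-R_i$. Then $\nu=1$ and $e^{2\tau_1+2\tau_2}=q_1q_2/N^3$.

We find $\psi([\mathbf e_1,\mathbf e_2])=1$ and $\psi([\pm\mathbf e_i])=(1+P_i)e^{-2R_i}\ge1$ for $i=1,2$. For $m_1m_2\ne0$, the inequality $\psi([\mathbf m])\ge1$ is \eqref{eq:B2}. Appending the column $\mathbf e_3$ to any of these matrices, or to the empty matrix, multiplies $\det(F^\top JF)$ by a Schur complement. This factor is at least $1/(J^{-1})_{33}=1/\inr+1/N>\sigma^{-2}$, so the remaining conditions hold too.
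\end{proof}

In \cite[Thm.~3]{CSBP}, this sum capacity is stated under the condition $\inr\ge SN$, which forces $\max_ih_i^2\ge N$.\footnote{That statement also needs a condition on the weaker cross link. For $h_1^2=1$ and any $h_2$, \cite[Lemma~1]{CSBP} gives $C_\Sigma\le\C(S+P_1)+\C(P_2)<\log N$.} To compare, call a real number $\rho$ \emph{generic} if for each $\eta>0$ there is $c_\eta>0$ with $|m_1+\rho m_2|\ge c_\eta\|m\|^{-1-\eta}$ for all $m\in\mathbb Z^2\setminus\{0\}$. Almost all numbers are generic by the Borel--Cantelli lemma, and so are all irrational algebraic numbers \cite{Roth}.

\begin{corollary}\label{cor:generic}
Fix $P_1/P_2$, a generic ratio $\rho=h_1/h_2$ and $\epsilon\in(0,1/2)$. There is $S_0$ such that every IMAC with these ratios, with dominant interference and with $S\ge S_0$ has
\[
C_\Sigma=\begin{cases}2\log\Theta&\text{if }h_1^2\le S^{1/2-\epsilon},\\ \log(1+S)&\text{if }h_1^2\ge S^{1/2+\epsilon}.\end{cases}
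\]
In the first case, $C_\Sigma<\log(1+S)$.
\end{corollary}
\begin{proof}
Implied constants depend only on the two ratios and on $\epsilon$. Note that $|h_1|\ge1$.

In the first case, $\Gamma\asymp1$ and $a_i\asymp\Theta^3\asymp h_1^2S$. So $\Theta^2=O(S^{1-2\epsilon/3})$, which gives \eqref{eq:A1} and $2\log\Theta<\log N$ for large $S$. Suppose that $m$ violates \eqref{eq:A2}. Then $\|m\|=O(\Theta^{1/2})$. Since $\alpha_i=1-O(\Theta^{-3})$, also $|m_1+\rho m_2|=O(|h_1|/\Theta)$. Genericity with $\eta=\epsilon$ now yields $\Theta/h_1^2=O(\Theta^\epsilon)=O(S^{\epsilon/2})$. For large $S$ this contradicts $\Theta/h_1^2\asymp(S/h_1^4)^{1/3}\ge S^{2\epsilon/3}$. So Theorem~\ref{thm:exact} applies.

In the second case, $q_i/N\asymp h_1^2$, so the first hypothesis of Theorem~\ref{thm:free} holds for large $S$. A pair violating \eqref{eq:B2} has $\|m\|=O(\sqrt S/|h_1|)$ and $|m_1+\rho m_2|=O(1/|h_1|)$. Genericity then yields $h_1^2=O(S^{(1+\epsilon)/2})$, which is false for large $S$.
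\end{proof}

In particular, if $P_1=P_2=P$ and the gains are fixed with $|h_1|,|h_2|\ge45$ and generic ratio, then \eqref{eq:intro} is an equality for all large $P$.

\subsection{Capacity region with strong interference}
Now assume $1\le h_1^2\le h_2^2$; the order is only a matter of labeling. Write $R_{\mathcal T}$ and $P_{\mathcal T}$ for sums over a set $\mathcal T$ of users. Let $\overline{\mathcal C}$ be the set of nonnegative rate tuples with
\[
R_{\mathcal T}\le\C(P_{\mathcal T}),\qquad R_{\mathcal T}+R_j\le\C(P_{\mathcal T}+q_j)
\]
for every subset $\mathcal T$ of one cell and every user $j$ of the other cell. Then $\mathcal C\subseteq\overline{\mathcal C}$ \cite[Lemma~1]{CSBP}. Let $\mathcal R\supseteq\overline{\mathcal C}$ be obtained by dropping the constraints with $j\in\{2,4\}$. Theorem~1 of \cite{CSBP} states that $\mathcal C=\mathcal R$ if $h_2^2\ge N+q_1$.

\begin{theorem}\label{thm:region}
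Let $1\le h_1^2\le h_2^2$. Then $\mathcal C=\overline{\mathcal C}$ if and only if
\begin{equation}\label{eq:iff}
h_2^2\ge N+q_1\qquad\text{or}\qquad\inr\ge SN .
\end{equation}
Moreover, $\mathcal C=\mathcal R$ if and only if \eqref{eq:iff} holds and $h_2^2\ge N$.
\end{theorem}

For $P_1=P_2=P$, the condition $h_2^2\ge1+4P$ is thus always sufficient, whereas $N+q_1$ is of order $P^2$ when $h_1^2$ is of order $P$. The necessity proof uses the method by which Polyanskiy and Wu settled Costa's corner point problem \cite{PW}.

\begin{proof}
\emph{Sufficiency.} Let both receivers decode all messages, using Gaussian codebooks. Beyond the constraints of $\overline{\mathcal C}$, receiver 1 needs $R_{\mathcal T}+R_3+R_4\le\C(P_{\mathcal T}+\inr)$ for $\mathcal T\subseteq\{1,2\}$. In $\overline{\mathcal C}$, the left side is at most $\C(P_{\mathcal T}+q_1)+\C(P_2)$, which suffices if $h_2^2\ge N+q_1$. It is also at most $\C(P_{\mathcal T})+\C(S)$, which suffices if $\inr\ge SN$. Receiver 2 is symmetric.

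\emph{A corner point.} We show that every tuple in $\mathcal C$ with $R_1+R_2=\C(S)$ and $R_3=\C(q_1/N)$ satisfies
\begin{equation}\label{eq:corner}
R_4\le\C\big(q_2/(N+q_1)\big).
\end{equation}
Take codes with rates tending to this tuple and vanishing error. Messages 1, 2 and 3 can be decoded from $U=V+h_1X_3+Z_1$, where $V=X_1+X_2$, because $h_1^2\ge1$. So Fano's inequality gives $D(U)\to0$, and likewise $D(V+Z_1)\to0$. Talagrand's inequality and the Wasserstein continuity of entropy \cite[eq.~(5) and Cor.~4]{PW} then imply the following. If $U$ or $V+Z_1$ is added to an independent vector of bounded power, replacing it by a white Gaussian vector of the same power changes the entropy of the sum by $o(1)$.

Put $B=h_2X_4$, $W=h_1X_3+B+Z_1$ and $f(r)=I(B;\sqrt r\,B+G_{N+q_1})$. For fixed $\kappa>0$, the two replacements give
\begin{align*}
f\big((1+\kappa)^2\big)&=I\big(B;(1+\kappa)B+U\big)+o(1)=I(B;W+\kappa B+G_S)+o(1)\\
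&\le I(B;W)+\frac{\kappa^2q_2}{2S}+o(1).
\end{align*}
Also $I(B;W)=I(B;Y_1|V)\le I(B;Y_1)+H(V|Y_1)=f(1)+o(1)$. Since $f$ is concave \cite{GSV}, for fixed $r\ge(1+\kappa)^2$ we obtain
\[
f(r)\le f(1)+\frac{(r-1)\kappa q_2}{4S}+o(1).
\]
Take $r=N+q_1$, for which $R_4\le f(r)+o(1)$. As $f(1)\le\C(q_2/(N+q_1))$, letting $n\to\infty$ and then $\kappa\to0$ proves \eqref{eq:corner}.

\emph{Necessity.} Suppose that \eqref{eq:iff} fails. Then $h_1^2\le\inr/S<N$. Let $R_3=\C(q_1/N)$ and $R_4=\C(q_2/(N+q_1))+\eta$. For small $\eta>0$,
\[
R_3<\C(P_1),\qquad R_4<\min\{\C(P_2),\C(q_2/N)\},\qquad R_3+R_4<\C(S).
\]
So we can choose $R_1\in[R_3,\C(P_1)]$ and $R_2\in[R_4,\C(P_2)]$ with $R_1+R_2=\C(S)$. The constraints of $\overline{\mathcal C}$ at receiver 1 hold because $R_j\le\C(q_j/N)$ for $j=3,4$. At receiver 2, the constraints on single rates and on $R_3+R_4$ are clear, and those on $R_1+R_3$ and $R_2+R_4$ are the same as at receiver 1. The sums $R_1+R_4$ and $R_2+R_3$ are at most $\C(S)$, which suffices since $q_i\ge P_i$. The two remaining constraints follow from $R_1+R_3+R_4\le R_1+R_2+R_3$ and $R_2+R_3+R_4\le R_1+R_2+R_4$. The tuple thus lies in $\overline{\mathcal C}$ but violates \eqref{eq:corner}.

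\emph{The region $\mathcal R$.} It remains to show that $\overline{\mathcal C}=\mathcal R$ exactly when $h_2^2\ge N$. If $h_2^2\ge N$, then $\C(P_{\mathcal T})+\C(P_2)\le\C(P_{\mathcal T}+q_2)$, so the dropped constraints are redundant. If $h_2^2<N$, the tuple $(\C(S)-\C(P_2),\C(P_2),0,\C(P_2))$ lies in $\mathcal R$ and violates $R_1+R_2+R_4\le\C(S+q_2)$.
\end{proof}

\section{Conclusion}
For the symmetric Gaussian IMAC with dominant and alignable interference, decoding one lattice sum of the interferers is exactly sum-rate optimal. For dominant interference with fixed power ratio, fixed generic gain ratio and large $S$, this scheme determines the sum capacity outside the window $S^{1/2-\epsilon}<h_1^2<S^{1/2+\epsilon}$. For strong cross links, we also found the precise range in which the earlier outer bound is the capacity region. We have not determined the sum capacity for all gains inside that window or for moderately strong cross links in general, nor the whole capacity region in the alignment regime.

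\end{document}
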